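\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[ISS under degenerate saturation]{Input-to-state stability of bilinear systems with a spatially degenerate saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
If $A$ generates an exponentially stable semigroup on $L_2$, the system $\dot x=Ax+ux/(1+a|x|^2)$ is integral input-to-state stable for every profile $a\ge0$. We ask when it is input-to-state stable (ISS) for $L_\infty$-valued inputs. For self-adjoint $A$ this holds exactly when $1/a$ is integrable outside sets on which the resolvent has arbitrarily small norm. Hence a reaction-diffusion system which Mironchenko and Ito expected to lose ISS on long intervals is ISS on every interval. For complex symmetric $A$ with compact resolvent on a compact domain, and complex inputs, we characterize the closed sets on which a continuous profile may vanish, at any rate, without destroying ISS. For the damped Schr\"odinger equation these are the null sets on the standard torus, and on the sphere they are the sets meeting every great circle in zero length.
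\end{abstract}

\maketitle

\section{Introduction}

Input-to-state stability (ISS) \cite{Son89} bounds the state of a system by the amplitude of its input, and integral input-to-state stability (iISS) \cite{Son98} bounds it by an integral of the input. Bilinear systems are the standard class separating the two notions. Mironchenko and Ito \cite{MI} proved that a generalized bilinear system on a Banach space is iISS as soon as its linear part is exponentially stable. Such systems are also ISS for small inputs, see \cite{CAI} and \cite[Section 3.6]{MP}, and the iISS theorem has been extended to unbounded control operators \cite{HJS}. These results do not tell us whether the state stays bounded under large inputs. ISS can be characterized by the existence of a Lyapunov function \cite{MW,BM}, but this does not decide the question for a given equation.

The closing example of \cite{MI} shows that the question can be delicate. It is the Dirichlet problem
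\begin{equation}\label{eq:RD}
\frac{\partial x}{\partial t}=c\frac{\partial^2x}{\partial l^2}+\frac{x}{1+|l-1|x^2}\,u,\qquad l\in(0,L).
\end{equation}
The input term saturates at every point except $l=1$, where it is bilinear. In \cite[Section 5]{MI} the system is shown to be iISS for all $L$ and ISS for $L<1$, and ISS is expected to fail for $L\ge1$.

This suggests a general problem, which to our knowledge has not been studied: \emph{where, and how fast, may a saturation degenerate before ISS is lost?} We replace $|l-1|$ by an arbitrary profile $a\ge0$ and the diffusion by a generator $A$ on $L_2(\Omega)$. There are two evident reasons for which a part of $\Omega$ can be harmless. If $1/a$ is integrable on it, the input term acts there as a bounded disturbance. If the resolvent of $A$, cut off to it on both sides, has small norm, a small-gain argument applies. Our main results say that under symmetry assumptions there is no third reason.

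\begin{enumerate}
\item For self-adjoint $A$ and any measurable profile, ISS holds if and only if $\Omega$ splits into two parts of these kinds, with the resolvent norm as small as we please. The cost of the splitting bounds the asymptotic gain from above and from below (Theorem~\ref{thm:sa}).
\item Let $A$ be reciprocal, that is, equal to its transpose, with compact resolvent, and allow complex inputs. Then ISS forces such a splitting at each frequency, with a cost bounded uniformly in the frequency (Theorem~\ref{thm:rec}). On a compact domain this yields an exact description of the closed sets $Z$ such that all continuous profiles with zero set $Z$ give ISS (Theorem~\ref{thm:rem}).
\item With complex inputs, this description becomes geometric for the damped half-wave equation on closed manifolds and for the damped Schr\"odinger equation on spheres and standard tori (Theorem~\ref{thm:geo}).
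\end{enumerate}

In particular, \eqref{eq:RD} is ISS for every $L$, and for $L>1$ its asymptotic gain at large input amplitude $R$ has the exact order $\sqrt{R\ln R}$. The fragility anticipated in \cite{MI} does occur for dispersive equations. On the two-sphere, the damped Schr\"odinger equation with complex inputs and the profile $a(l)=|l_3-p|$, $|p|\le1$, is ISS if and only if $p\ne0$.

Sufficiency follows from exponential weighting and a small-gain estimate, as in the ISS circle criterion \cite{JLR}. The difficulty is necessity, since large solutions have to be built in a system that saturates. We first extract a large test function from the failure of the splitting, by an argument in the spirit of Nikishin's theorem \cite{Nik}. For reciprocal systems we then turn this function into a time-harmonic solution of comparable size. The linear model for this step is the fact, based on Takagi's factorization, that the structured singular value of a complex symmetric matrix for diagonal perturbations equals its norm \cite{YK}. Our nonlinear version uses a minimax argument for even functionals of the type introduced by Clark \cite{Cla}.

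Pointwise saturation of a \emph{stabilizing} feedback is known to be able to destroy ISS in $L_2$ \cite{JSV}. In those examples uniform stability fails already without input, which cannot happen here. Our condition on geodesics is a counterpart of the geometric control condition \cite{RT}. Non-concentration of eigenfunctions has been used to obtain decay rates under degenerate damping in \cite{BZ}.

Section~\ref{sec:prob} introduces the systems. Section~\ref{sec:split} proves that the splitting condition is sufficient and describes what its failure provides. The converse results are in Section~\ref{sec:nec}, two examples are in Section~\ref{sec:ex}, and Section~\ref{sec:con} states what remains open. Two proofs are deferred to the Appendix.

We use the standard comparison classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$, see \cite{MI}. The symbol $1_E$ denotes both the indicator of a set $E$ and multiplication by it. All sets are measurable, and pointwise relations hold almost everywhere. We write $f\asymp k$ if $f/k$ lies between two positive constants.

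\section{Problem formulation}\label{sec:prob}

Let $(\Omega,m)$ be a $\sigma$-finite measure space, let $\F$ be $\R$ or $\C$, and put $X=L_2(\Omega;\F)$ and $U=L_\infty(\Omega;\F)$. In both cases we use the real scalar product $\ip fk=\operatorname{Re}\int f\bar k\,dm$, with norm $\|\cdot\|$. A \emph{profile} is a measurable function $a:\Omega\to[0,\infty)$. We study
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+u(t)\,g_a(x(t)),\qquad g_a(x):=\frac{x}{1+a|x|^2},
\end{equation}
with inputs from $U_c=C_b(\R_+,U)$, equipped with the supremum norm. The following assumption is always in force.

\begin{assumption}
$A$ generates a $C_0$-semigroup $T$ on $X$ with $\|T(t)\|\le Me^{-\lambda t}$ for some $M\ge1$ and $\lambda>0$.
\end{assumption}

The map $g_a$ is $1$-Lipschitz, and $|g_a(x)|\le\min\{|x|,\frac12a^{-1/2}\}$. Thus \eqref{eq:sys} has a unique global mild solution $\phi(\cdot,x_0,u)$, and it is iISS by \cite[Section 4.2]{MI}.

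\begin{definition}
System \eqref{eq:sys} is \emph{ISS} with gain $\gamma\in\mathcal K$ if, for some $\beta\in\mathcal{KL}$,
\[
\|\phi(t,x_0,u)\|\le\beta(\|x_0\|,t)+\gamma(\|u\|_{U_c})\qquad(x_0\in X,\ u\in U_c,\ t\ge0).
\]
Its \emph{asymptotic gain} is
\[
\Gamma(R):=\sup\Big\{\limsup_{t\to\infty}\|\phi(t,x_0,u)\|:\ x_0\in X,\ \|u\|_{U_c}\le R\Big\}.
\]
\end{definition}

Every ISS gain satisfies $\gamma\ge\Gamma$. For $\omega\in\R$ let $G_\omega=(i\omega-A)^{-1}$, where $A$ is complexified if $\F=\R$. Then $\|G_\omega\|\le M/\lambda$. To a set $E\subset\Omega$ we attach the numbers
\[
h_\omega(E):=\|1_EG_\omega1_E\|,\qquad h(E):=\sup_{\omega\in\R}h_\omega(E),\qquad m_a(E):=\int_E\frac{dm}{a}\in[0,\infty].
\]
The first two depend only on $A$, and the third only on $a$.

\begin{definition}
The \emph{splitting costs} at level $\eps>0$ are
\[
K(\eps):=\inf_{h(E)\le\eps}m_a(\Omega\setminus E),\qquad
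K_\omega(\eps):=\inf_{h_\omega(E)\le\eps}m_a(\Omega\setminus E).
\]
The \emph{splitting condition} holds if $K(\eps)<\infty$ for every $\eps>0$.
\end{definition}

The function $K$ is nonincreasing, vanishes for $\eps\ge M/\lambda$, and dominates every $K_\omega$.

We also need a potential for the nonlinearity. For measurable $b:\Omega\to[0,\infty]$ put
\[
\Psi_b(z):=\int_\Omega\int_0^{|z|^2}\frac{ds}{1+bs}\,dm,
\]
with the convention that the inner integral and $g_b(z)$ vanish where $b=\infty$. The functional $\Psi_b$ is differentiable on $X$, with the Lipschitz gradient $2g_b$. It satisfies $\Psi_b(z)\le\|z\|^2$, and both $\Psi_b(z)$ and $|g_b(z)|$ decrease when $b$ increases. If $b=|f|^{-2}$ with $0\ne f\in X$, then
\begin{equation}\label{eq:Psi}
\|g_b(z)\|\le\tfrac12\|f\|,\qquad
\frac{\ip zf^2}{\|f\|^2+\|z\|^2}\le\Psi_b(z)\le\|f\|\,\|z\|.
\end{equation}
Indeed, the first bound holds pointwise and implies the last one. The middle one follows from $\Psi_b(z)\ge\int|z|^2(1+b|z|^2)^{-1}dm$ and the Cauchy--Schwarz inequality on $\{f\ne0\}$, where $|f|^2(1+b|z|^2)=|f|^2+|z|^2$.

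\section{The splitting condition}\label{sec:split}

\begin{theorem}\label{thm:suf}
If the splitting condition holds, then \eqref{eq:sys} is ISS.
\end{theorem}

\begin{proof}
Let $x=\phi(\cdot,x_0,u)$ with $\|u\|_{U_c}\le R$ and $R>0$. Choose $E$ with $h(E)\le1/(4R)$ and $m_a(\Omega\setminus E)<\infty$. Below, $C$ denotes constants depending only on $M$ and $\lambda$. Put $c_0=\min\{\lambda/2,\lambda^2/(8M^2)\}$ and $\eta=c_0/(1+R)$. The resolvent identity gives
\begin{equation}\label{eq:shift}
\|1_E(i\omega-\eta-A)^{-1}1_E\|\le h(E)+\frac{2\eta M^2}{\lambda^2}\le\frac1{2R}\qquad(\omega\in\R).
\end{equation}
The function $z(t)=e^{\eta t}x(t)$ is a mild solution of $\dot z=(A+\eta)z+v+d$, where $v$ and $d$ are the parts of $e^{\eta t}u\,g_a(x)$ on $E$ and on $\Omega\setminus E$. They satisfy
\[
\|v(t)\|\le R\|1_Ez(t)\|,\qquad\|d(t)\|\le R\,m_a(\Omega\setminus E)^{1/2}e^{\eta t}.
\]
Write $\|\cdot\|_t$ for the norm of $L_2(0,t;X)$. In the variation of constants formula we apply \eqref{eq:shift} and Plancherel's theorem to the term with $v$, and Young's convolution inequality to the term with $d$. This gives
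\[
\|1_Ez\|_t\le C\|x_0\|+\tfrac12\|1_Ez\|_t+C\|d\|_t.
\]
The same formula and the Cauchy--Schwarz inequality now yield
\[
\|z(t)\|\le C(\|x_0\|+\|v\|_t+\|d\|_t)\le C(1+R)(\|x_0\|+\|d\|_t).
\]
Returning to $x$ and taking the infimum over $E$, we obtain
\[
\|x(t)\|\le C(1+R)e^{-c_0t/(1+R)}\|x_0\|+CR(1+R)^{3/2}K\big(\tfrac1{4R}\big)^{1/2}.
\]
Let $r=\|x_0\|$. The first term is at most $C(1+r)re^{-c_0t/(1+r)}$ if $R\le r$, and at most $C(1+R)R$ otherwise. The second term is finite, nondecreasing in $R$ and zero for small $R$, so it has a majorant in $\mathcal K_\infty$.
\end{proof}

The next lemma is the source of large solutions when no splitting exists. We use Stegall's variational principle \cite{Ste} in the following form. If $J$ is bounded and continuous on a nonempty closed bounded convex subset $D$ of a Hilbert space, then there are vectors $v$ of arbitrarily small norm for which $J+\ip v\cdot$ attains its maximum on $D$.

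\begin{lemma}\label{lem:alt}
Let $S$ be a bounded, real-linear, self-adjoint operator on $(X,\ip\cdot\cdot)$, and let $\eps,N>0$. At least one of the following holds.
\begin{enumerate}
\item[(a)] There is a set $E$ with $m_a(\Omega\setminus E)\le4N$ such that $\ip{Sk}k\le\eps\|k\|^2$ for all $k\in1_EX$.
\item[(b)] There is $f\in X$ with $a|f|^2\le1$, $\|f\|^2\ge N$ and $\ip{Sf}f\ge\frac\eps2\|f\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
J(f)=\ip{Sf}f-\eps\|f\|^2,\qquad D=\{f\in X:\ a|f|^2\le1,\ \|f\|^2\le4N\}.
\]
Choose $v$ with $\|v\|\le\eps\sqrt N/2$ such that $J+\ip v\cdot$ has a maximizer $f$ on $D$. Comparison with $0$ gives $J(f)\ge-\|v\|\|f\|$. If $\|f\|^2\ge N$, this is at least $-\frac\eps2\|f\|^2$, and (b) holds.

Otherwise let $E=\{a|f|^2\le1/4\}$. Outside $E$ we have $1/a\le4|f|^2$, so $m_a(\Omega\setminus E)\le4N$. Let $k\in1_EX$ be such that $a|k|^2$ is bounded. For small $\tau>0$ both $f+\tau k$ and $f-\tau k$ lie in $D$, and maximality gives
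\[
2\tau^2J(k)=J(f+\tau k)+J(f-\tau k)-2J(f)\le0.
\]
Such $k$ are dense in $1_EX$, which proves (a).
\end{proof}

\section{Characterizations of ISS}\label{sec:nec}

\subsection{Self-adjoint generators}

Let $A$ be self-adjoint. Then $q(x):=\|(-A)^{1/2}x\|^2\ge\lambda\|x\|^2$. By the spectral theorem, $G_\omega=G_0^{1/2}Q_\omega G_0^{1/2}$ with $\|Q_\omega\|\le1$. Therefore
\begin{equation}\label{eq:hq}
h(E)=h_0(E)=\|1_EG_0^{1/2}\|^2=\sup_{q(x)=1}\int_E|x|^2\,dm.
\end{equation}

\begin{theorem}\label{thm:sa}
For self-adjoint $A$ and any profile $a$ the following are equivalent.
\begin{enumerate}
\item[(i)] System \eqref{eq:sys} is ISS.
\item[(ii)] The splitting condition holds.
\item[(iii)] There is $\sigma\in\mathcal K_\infty$ such that every solution satisfies, for almost all $t$,
\[
\tfrac d{dt}\|x(t)\|^2\le-\lambda\|x(t)\|^2+\sigma(\|u(t)\|_U).
\]
\end{enumerate}
Moreover, with infinite values allowed,
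\begin{equation}\label{eq:two}
\frac{\lambda}{4R}K\Big(\frac8R\Big)\le\Gamma(R)^2\le\frac{2R}\lambda K\Big(\frac1{2R}\Big)\qquad(R>0).
\end{equation}
The lower bound remains valid if only the input $u\equiv R$ is admitted.
\end{theorem}

\begin{proof}
We use the standard energy identities for $\dot x=Ax+F$ with $F$ locally square integrable. The function $\|x\|^2$ is locally absolutely continuous with derivative $-2q(x)+2\ip Fx$. If $x(0)\in D(A)$, then $\dot x$ and $Ax$ are locally square integrable, and $q(x)$ is locally absolutely continuous with derivative $-2\ip{Ax}{\dot x}$.

Let $r=\|u(t)\|_U>0$ and $h(E)\le1/(2r)$. Since $|x|\,|g_a(x)|\le\min\{|x|^2,1/a\}$, formula \eqref{eq:hq} gives
\[
\tfrac d{dt}\|x\|^2\le-2q(x)+2r\int_E|x|^2dm+2r\,m_a(\Omega\setminus E)\le-q(x)+2r\,m_a(\Omega\setminus E).
\]
Hence
\begin{equation}\label{eq:diss}
\tfrac d{dt}\|x\|^2\le-\lambda\|x\|^2+2rK\big(\tfrac1{2r}\big),
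\end{equation}
where the last term is absent for $r=0$. This term is nondecreasing in $r$ and vanishes for small $r$. We obtain the upper bound in \eqref{eq:two} and the implication (ii)$\Rightarrow$(iii). Integration shows (iii)$\Rightarrow$(i).

It remains to prove the lower bound, which gives (i)$\Rightarrow$(ii). Let $\eps=8/R$ and $0<4N<K(\eps)$, and apply Lemma~\ref{lem:alt} with $S=G_0\ge0$. Alternative (a) would give $h(E)\le\eps$ and $K(\eps)\le4N$. So there is $f$ with
\[
a\le|f|^{-2},\qquad\|f\|^2\ge N,\qquad\theta:=\ip{G_0f}f\ge4\|f\|^2/R.
\]
Let $x_0\in D(A)$ be a real multiple of $G_0f$ with $\|x_0\|=\|f\|$. Then $\ip{x_0}f^2=\theta q(x_0)$, and \eqref{eq:Psi} yields
\[
R\Psi_a(x_0)\ge\frac{R\,\theta q(x_0)}{2\|f\|^2}\ge2q(x_0).
\]
Along $x(t)=\phi(t,x_0,R)$ the energy $q(x)-R\Psi_a(x)$ has the derivative $-2\|\dot x\|^2$. Consequently
\[
-R\|x(t)\|^2\le q(x(t))-R\Psi_a(x(t))\le-q(x_0)\le-\lambda N\qquad(t\ge0).
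\]
Thus $\Gamma(R)^2\ge\lambda N/R$. Letting $4N$ increase to $K(\eps)$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:sa}
Let $A$ be self-adjoint.
\begin{enumerate}
\item[(a)] If $A$ is bounded, \eqref{eq:sys} is ISS if and only if $1/a$ is integrable.
\item[(b)] If $A$ has compact resolvent, \eqref{eq:sys} is ISS if and only if $a>0$ almost everywhere.
\item[(c)] If $A=\partial_l^2-1$ on $L_2(\R)$, \eqref{eq:sys} is ISS if and only if, for each $\eps>0$, the function $1/a$ is integrable outside some set $E$ with $\sup_{n\in\mathbb Z}m(E\cap[n,n+1])\le\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By \eqref{eq:hq}, $h(E)\ge1/\|A\|$ whenever $m(E)>0$.

(b) If $a>0$ almost everywhere, there are sets $E_n$ decreasing to a null set with $m_a(\Omega\setminus E_n)<\infty$. Compactness of $G_0$ gives $h(E_n)\to0$. Conversely, a set $E$ with $m_a(\Omega\setminus E)<\infty$ contains $Z=\{a=0\}$ up to a null set. If $m(Z)>0$, then $h(E)\ge h(Z)>0$.

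(c) The number $h(E)$ is comparable with $\sup_nm(E\cap[n,n+1])$. One bound follows from $\sup_{[n,n+1]}|x|^2\le2\int_n^{n+1}(|x|^2+|x'|^2)\,dl$. For the other, test \eqref{eq:hq} with the integer translates of a compactly supported smooth function equal to $1$ on $[0,1]$.
\end{proof}

\subsection{Reciprocal generators}

The energy used above is not available for dispersive equations. A weaker symmetry can take its place. For the rest of this section $\F=\C$, so the inputs are complex-valued.

\begin{definition}
The generator $A$ is \emph{reciprocal} if $\int(T(t)f)k\,dm=\int f(T(t)k)\,dm$ for all $f,k\in X$ and $t\ge0$.
\end{definition}

For example, $-\lambda+iH$ is reciprocal if $H$ is self-adjoint and commutes with complex conjugation. For reciprocal $A$ put $S_\omega f:=\overline{G_\omega f}$. Then $\ip{S_\omega f}k=\operatorname{Re}\int(G_\omega f)k\,dm$, so the real-linear operator $S_\omega$ is self-adjoint. Its quadratic form changes sign when $k$ is replaced by $ik$. Hence
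\begin{equation}\label{eq:takagi}
h_\omega(E)=\|1_ES_\omega1_E\|=\sup\{\ip{S_\omega k}k:\ k\in1_EX,\ \|k\|\le1\}.
\end{equation}

\begin{proposition}\label{prop:harm}
Let $A$ be reciprocal with compact resolvent, and let $\omega\in\R$ and $\eps>0$. Suppose that $0\ne f\in X$ satisfies $a|f|^2\le1$ and $\ip{S_\omega f}f\ge\frac\eps2\|f\|^2$. Then there are $u\in U$ and $y\in D(A)$ with
\[
\|u\|_U\le\frac{16}\eps,\qquad\|y\|\ge\frac{\eps\lambda}{16M}\|f\|,
\]
such that $x(t)=e^{i\omega t}y$ solves \eqref{eq:sys} for the time-independent input $u$.
\end{proposition}

We prove this in Section~\ref{app:harm}. What matters is that the bound on $u$ depends neither on $\omega$ nor on the size of $f$.

\begin{theorem}\label{thm:rec}
Let $\F=\C$ and let $A$ be reciprocal with compact resolvent. If \eqref{eq:sys} is ISS with gain $\gamma$, then
\[
\sup_{\omega\in\R}K_\omega(\eps)\le\Big(\frac{32M}{\eps\lambda}\,\gamma\Big(\frac{16}\eps\Big)\Big)^2\qquad(\eps>0).
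\]
\end{theorem}

\begin{proof}
Let $0<4N<K_\omega(\eps)$. By \eqref{eq:takagi}, alternative (a) of Lemma~\ref{lem:alt} fails for $S_\omega$. Alternative (b) and Proposition~\ref{prop:harm} give a solution of constant norm at least $\eps\lambda\sqrt N/(16M)$. By ISS this norm is at most $\gamma(16/\eps)$.
\end{proof}

Now let $\Omega$ be a compact metric space with a finite Borel measure $m$. For a nonempty closed set $Z\subset\Omega$ write $Z_\delta=\{l:\operatorname{dist}(l,Z)\le\delta\}$.

\begin{definition}
The set $Z$ is \emph{removable} for $A$ if \eqref{eq:sys} is ISS for every continuous profile with zero set $Z$.
\end{definition}

\begin{theorem}\label{thm:rem}
Let $\Omega$, $m$ and $Z$ be as above, let $\F=\C$, and let $A$ be reciprocal with compact resolvent. Then $Z$ is removable if and only if
\[
\lim_{\delta\to0}\ \sup_{\omega\in\R}\|1_{Z_\delta}(i\omega-A)^{-1}1_{Z_\delta}\|=0.
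\]
\end{theorem}

\begin{proof}
A continuous profile with zero set $Z$ is bounded away from zero outside $Z_\delta$, so $m_a(\Omega\setminus Z_\delta)<\infty$. Sufficiency therefore follows from Theorem~\ref{thm:suf}.

Suppose that the condition fails. By monotonicity there is $\eps>0$ with $h(Z_{1/n})>\eps$ for all $n$. By \eqref{eq:takagi} and truncation we find frequencies $\omega_n$ and bounded functions $f_n$, vanishing outside $Z_{1/n}$, with
\[
\|f_n\|=n,\qquad\ip{S_{\omega_n}f_n}{f_n}\ge\eps\|f_n\|^2.
\]
Choose $\psi\in\mathcal K$ with $\psi(1/n)\le\|f_n\|_{L_\infty}^{-2}$ for all $n$, and set $a=\psi(\operatorname{dist}(\cdot,Z))$. Then $a|f_n|^2\le1$ for every $n$. Proposition~\ref{prop:harm} gives solutions of constant and arbitrarily large norm, with inputs bounded by $16/\eps$. So \eqref{eq:sys} is not ISS for this profile.
\end{proof}

\begin{remark}
On a compact metric space with a finite Borel measure, Theorems~\ref{thm:rec} and~\ref{thm:rem} also hold for $U=C(\Omega;\C)$. The input in Proposition~\ref{prop:harm} is an almost everywhere limit of continuous functions with the same bound. By dominated convergence and Gronwall's inequality the corresponding solutions converge at each time, so an ISS estimate passes to the limit.
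\end{remark}

\begin{remark}
Reciprocity cannot be omitted from these two theorems. Take $A=-\partial_l$ on $[0,1]$ with $x(0)=0$, and $a\equiv0$. The resolvent is compact, and $K_0(\eps)=\infty$ for $\eps<\|G_0\|$. For $\|u\|_{U_c}\le R$ all solutions vanish after time $1$, and before that
\[
\|x(t)\|\le e^R\|x_0\|\le\|x_0\|+\|x_0\|^2+(e^R-1)^2.
\]
Hence the system is ISS.
\end{remark}

\subsection{Removable sets for dispersive equations}

Let $A=-\lambda+iH$ with $H$ self-adjoint. The concentration of free waves on a set $E$ is measured by
\[
\kappa(E):=\sup_{\|x\|=1}\int_0^{2\pi}\|1_Ee^{itH}x\|^2\,dt.
\]
The following lemma is a variant of Kato's relation between resolvent bounds and smoothness \cite{Kat}. Section~\ref{app:kato} contains a proof.

\begin{lemma}\label{lem:kato}
There is $C>0$, depending only on $\lambda$, such that $\kappa(E)\le Ch(E)$ and $h(E)\le C\kappa(E)^{1/2}$ for all $E$.
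\end{lemma}

Let $\Omega$ be a smooth closed Riemannian manifold with volume $m$ and Laplacian $\Delta$. We quote two facts.

\begin{enumerate}
\item[(F1)] Let $H=\sqrt{\mu-\Delta}$ with $\mu\ge0$, and let $0\le\chi\in C^\infty(\Omega)$. The essential norm of $\int_0^{2\pi}e^{-itH}\chi e^{itH}dt$ is the maximum of $\int_0^{2\pi}\chi(\zeta(t))\,dt$ over all unit-speed geodesics $\zeta$. This combines Egorov's theorem \cite{Tay} with the formula for the essential norm of a pseudodifferential operator of order zero \cite{See}.
\item[(F2)] Let $\Omega=\mathbb T^d=(\R/2\pi\mathbb Z)^d$ and $\|x_n\|=1$. Every weak-$*$ limit of the measures $\big(\int_0^{2\pi}|e^{it\Delta}x_n|^2dt\big)dm$ is absolutely continuous. This goes back to Bourgain. It is \cite[Corollary 2]{AM}, applied on finitely many time intervals covering $[0,2\pi]$.
\end{enumerate}

\begin{theorem}\label{thm:geo}
Let $\F=\C$, $\lambda>0$ and $A=-\lambda+iH$, and let $Z\subset\Omega$ be nonempty and closed.
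\begin{enumerate}
\item[(a)] For $H=\sqrt{-\Delta}$ on a smooth closed manifold, $Z$ is removable if and only if $\{t:\zeta(t)\in Z\}$ is a null set for every unit-speed geodesic $\zeta$.
\item[(b)] For $H=\Delta$ on the unit sphere $\mathbb S^d$, $d\ge2$, the set $Z$ is removable if and only if it meets every great circle in a set of length zero.
\item[(c)] For $H=\Delta$ on $\mathbb T^d$, the set $Z$ is removable if and only if $m(Z)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case $A$ is reciprocal with compact resolvent. Choose smooth functions with $1_{Z_{1/(n+1)}}\le\chi_n\le1_{Z_{1/n}}$ and put
\[
B_n=\int_0^{2\pi}e^{-itH}\chi_ne^{itH}dt.
\]
These operators are nonnegative and decrease with $n$. By Theorem~\ref{thm:rem} and Lemma~\ref{lem:kato}, $Z$ is removable if and only if $\|B_n\|\to0$.

(a) The functions $\zeta\mapsto\int_0^{2\pi}\chi_n(\zeta(t))\,dt$ are continuous on the compact unit tangent bundle. They decrease to the time that $\zeta|_{[0,2\pi]}$ spends in $Z$. By (F1) and Dini's theorem, the geodesic condition is equivalent to $\|B_n\|_{\rm ess}\to0$. In particular it is necessary.

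Assume that it holds. Invariance of the Liouville measure and Fubini's theorem give $m(Z)=0$, so $B_n\to0$ strongly. Let $\ell=\lim\|B_n\|$ and choose unit vectors $x_n$ with $\ip{B_nx_n}{x_n}\to\ell$. Along a subsequence they converge weakly to some $x$, and $\|x_n-x\|^2\to1-\|x\|^2$. For fixed $j$ we obtain, along this subsequence,
\[
\ell\le\limsup_n\ip{B_jx_n}{x_n}\le\ip{B_jx}x+\|B_j\|_{\rm ess}.
\]
Letting $j\to\infty$ shows that $\ell=0$.

(b) Let $\Pi_k$ be the projection onto the spherical harmonics of degree $k$. On its range $\Delta$ equals $-k(k+d-1)$, and $H'=\sqrt{(d-1)^2/4-\Delta}$ equals $k+(d-1)/2$. For both operators, eigenvalues of different degrees differ by a nonzero integer. So both lead to the same average $B_n=2\pi\sum_k\Pi_k\chi_n\Pi_k$, as in \cite{Wei}. The proof of (a) applies to $H'$.

(c) If $m(Z)>0$, then $\|B_n\|\ge\kappa(Z)>0$, as one sees by taking $x$ proportional to $1_Z$. Conversely, suppose that $\ip{B_nx_n}{x_n}\ge\eps>0$ for unit vectors $x_n$. Let $\nu$ be a weak-$*$ limit of a subsequence of the measures in (F2). Each closed set $Z_{1/j}$ has $\nu$-measure at least $\eps$, hence $\nu(Z)\ge\eps$. By (F2), $m(Z)>0$.
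\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The reaction-diffusion system}

Consider \eqref{eq:RD} with $c>0$, real scalars and $X=L_2(0,L)$. The input space may be $L_\infty(0,L)$ or, as in \cite{MI}, its subspace of continuous functions.

\begin{proposition}
System \eqref{eq:RD} is ISS for every $L>0$. As $R\to\infty$, we have $\Gamma(R)=O(\sqrt R)$ if $L<1$, and $\Gamma(R)\asymp\sqrt{R\ln R}$ if $L>1$.
\end{proposition}

\begin{proof}
ISS follows from Corollary~\ref{cor:sa}(b). For $L<1$ the function $K$ is bounded by $m_a((0,L))<\infty$, so \eqref{eq:two} gives $\Gamma(R)=O(\sqrt R)$.

Let $L\ge1$. From $\sup|x|^2\le(L/c)q(x)$ we get $h(E)\le(L/c)m(E)$. Taking $E=\{|l-1|<c\eps/(2L)\}$ shows that $K(\eps)\le2\ln^+(2L^2/(c\eps))$. Thus \eqref{eq:diss} gives
\[
\frac d{dt}\|x\|^2\le-\frac{c\pi^2}{L^2}\|x\|^2+4r\ln^+\frac{4L^2r}c,\qquad r=\|u(t)\|_U,
\]
and $\Gamma(R)=O(\sqrt{R\ln R})$.

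For $L>1$ fix a compact interval $I\subset(0,L)$ with $1$ in its interior. Let $\chi$ be continuous, supported in the interior of $I$ and equal to $1$ near $l=1$, with $0\le\chi\le1$. For large $s$ put
\[
f=\frac{\chi}{1+s^2|l-1|},\qquad J=\int_0^Lf\,dl\asymp\frac{\ln s}{s^2},\qquad y=\frac sJ\,G_0f.
\]
On $I\times I$ the Green function lies between two positive constants, so $y\asymp s$ on $I$. The function $y$ is an equilibrium for the continuous input
\[
u=\frac sJ\,f\,\frac{1+|l-1|y^2}{y},
\]
extended by zero outside $I$. This input satisfies $0\le u\le C/J$. Hence $\Gamma(C_1s^2/\ln s)\ge c_1s$ for some $C_1,c_1>0$ and all large $s$. Taking for $s$ a small multiple of $\sqrt{R\ln R}$ proves the lower bound.
\end{proof}

If the diffusion in \eqref{eq:RD} is replaced by the damping $-x$, then Corollary~\ref{cor:sa}(a) shows that ISS holds exactly for $L<1$. The threshold expected in \cite{MI} is therefore the correct one in the absence of spatial coupling.

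\subsection{A Schr\"odinger equation on the sphere}

\begin{proposition}
Let $\lambda,\alpha>0$ and $|p|\le1$. With complex states and inputs, the system
\[
\frac{\partial x}{\partial t}=i\Delta x-\lambda x+\frac{x}{1+|l_3-p|^\alpha|x|^2}\,u,\qquad l=(l_1,l_2,l_3)\in\mathbb S^2,
\]
is ISS if and only if $p\ne0$ or $\alpha<1$.
\end{proposition}

\begin{proof}
For $p\ne0$ the set $\{l_3=p\}$ meets each great circle in at most two points, so it is removable by Theorem~\ref{thm:geo}(b). For $\alpha<1$ the function $1/a$ is integrable, and Theorem~\ref{thm:suf} applies with $E=\emptyset$.

Let $p=0$ and $\alpha\ge1$, so that $1/a\ge1/|l_3|$. By Theorem~\ref{thm:rec} it suffices to show that $K_{\omega_k}(1/(2\lambda))$ is unbounded for $\omega_k=-k(k+1)$.

We have $\ip{G_{\omega_k}f}f\ge\lambda^{-1}\|\Pi_kf\|^2$. Taking $f=1_EY$, where $Y$ is a spherical harmonic of degree $k$ and norm one, gives $h_{\omega_k}(E)\ge\lambda^{-1}\int_E|Y|^2dm$. Thus
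\begin{equation}\label{eq:half}
h_{\omega_k}(E)\le\frac1{2\lambda}\quad\Longrightarrow\quad\int_{\mathbb S^2\setminus E}|Y|^2dm\ge\frac12\ \text{ for all such }Y.
\end{equation}
For $\xi\in\mathbb S^2$ let $Y_\xi$ be a normalized highest weight harmonic of degree $k$ with pole $\xi$, so that $|Y_\xi(l)|^2=c_k(1-(\xi\cdot l)^2)^k$. Fix $\delta>0$ and put
\[
w_\delta(\xi)=\frac1{\delta+1-\xi_3^2},\qquad\rho_k(l)=\int_{\mathbb S^2}w_\delta(\xi)|Y_\xi(l)|^2dm(\xi).
\]
For fixed $l$, the probability measures $|Y_\xi(l)|^2dm(\xi)$ are invariant under rotations about $l$ and concentrate on the great circle $l^\perp$. Since $w_\delta$ is uniformly continuous, $\rho_k(l)$ converges, uniformly in $l$, to the mean of $w_\delta$ over $l^\perp$. This mean is at most
\[
\frac1{2\pi}\int_0^{2\pi}\frac{ds}{1-(1-l_3^2)\cos^2s}=\frac1{|l_3|}.
\]
Hence $\rho_k\le2/|l_3|\le2/a$ for large $k$. Integrating \eqref{eq:half} against $w_\delta$, we find for these $k$ that
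\[
K_{\omega_k}\Big(\frac1{2\lambda}\Big)\ge\frac14\int_{\mathbb S^2}w_\delta\,dm=\frac\pi2\int_{-1}^1\frac{ds}{\delta+1-s^2}.
\]
The right-hand side tends to infinity as $\delta\to0$.
\end{proof}

\section{Conclusion}\label{sec:con}

For self-adjoint generators, ISS of \eqref{eq:sys} is equivalent to the splitting condition, whatever the profile. For reciprocal generators with compact resolvent on a compact domain, and complex inputs, the removable sets are exactly those near which the localized resolvent is small uniformly in the frequency.

For a single profile and a general reciprocal generator, a gap remains between Theorems~\ref{thm:suf} and~\ref{thm:rec}. The necessary condition $\sup_\omega K_\omega(\eps)<\infty$ for all $\eps$ is not sufficient. Indeed, for $A=\operatorname{diag}(-1+ik)_{k\ge1}$ on $\ell_2$ and $a\equiv1$ we have $K_\omega(\eps)\le1+2/\eps$, yet $u\equiv2$ sustains the solution $(e^{it},\dots,e^{int},0,\dots)$ for every $n$. We do not know whether the splitting condition itself is necessary in this class. Our necessity proofs for dispersive equations also use the phase of the input, and the case of real inputs is left open.

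\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:harm}}\label{app:harm}

We regard $X$ as a real Hilbert space and put
\[
S=S_\omega,\quad s=\frac M\lambda,\quad R=\frac{16}\eps,\quad\eta=\frac\eps{16s^2},\quad\rho=\|f\|,\quad b=|f|^{-2}\ge a.
\]
The operator $S$ is compact and self-adjoint, and $\eps/2\le\|S\|\le s$. In particular $\eta s\le1/8$. We look for a large solution of $z=RSg_b(z)$.

Let $P_n$ be the orthogonal projection onto the finite-dimensional space $X_n$ spanned by the eigenvectors of $S$ whose eigenvalues have modulus at least $1/n$. Then $\|SP_n-S\|\to0$. We consider only $n$ so large that $f_n=P_nf$ satisfies $\ip{Sf_n}{f_n}\ge\eps\rho^2/4$.

Let $\Lambda=(S|_{X_n})^{-1}$. Its eigenvalues have modulus at least $1/s$. Denote its positive and negative spectral subspaces by $X_n^\pm$, let $d=\dim X_n^-$, and consider the even functional
\[
I(z)=\ip{\Lambda z}z-R\Psi_b(z),\qquad z\in X_n.
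\]

\emph{Step 1: $I\le-\eta\rho^2$ on a sphere of dimension $d$.}
Since $\eta<1/s$, the form $B(z,z')=\ip{(\Lambda+\eta)z}{z'}$ is nondegenerate and has negative index $d$. Moreover,
\[
\|(\Lambda+\eta)^{-1}-S|_{X_n}\|\le\frac{\eta s^2}{1-\eta s}\le\frac\eps8.
\]
The vector $e=(\Lambda+\eta)^{-1}f_n$ therefore satisfies
\[
\theta:=B(e,e)\ge\frac{\eps\rho^2}8=\frac{2\rho^2}R,\qquad B(e,z)=\ip fz\quad(z\in X_n).
\]
By Sylvester's law of inertia, the $B$-orthogonal complement of $e$ contains a $d$-dimensional subspace $W$ on which $B$ is negative definite. Let $\Sigma$ be the sphere of radius $\rho$ in $\R e\oplus W$. For $z=\tau e+w\in\Sigma$ we have $\ip fz=\tau\theta$, and \eqref{eq:Psi} gives
\[
B(z,z)\le\tau^2\theta=\frac{\ip fz^2}\theta\le R\,\frac{\ip fz^2}{2\rho^2}\le R\Psi_b(z).
\]
Thus $I(z)=B(z,z)-\eta\rho^2-R\Psi_b(z)\le-\eta\rho^2$ on $\Sigma$.

\emph{Step 2: a critical point at or below this level.}
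The gradient
\[
\nabla I(z)=2(\Lambda z-RP_ng_b(z))
\]
is odd and globally Lipschitz, so $-\nabla I$ generates an odd continuous flow $\varphi_t$ on $X_n$. By \eqref{eq:Psi},
\begin{equation}\label{eq:PS}
\|\nabla I(z)\|\ge2\|z\|/s-R\rho\qquad(z\in X_n).
\end{equation}
On $X_n^+$ we have $I(z)\ge\|z\|^2/s-R\rho\|z\|\ge-C_0$, where $C_0=sR^2\rho^2/4$.

Fix $t>0$. The component of $\varphi_t|_\Sigma$ in $X_n^-$ is an odd continuous map from a $d$-sphere to a $d$-dimensional space. By the Borsuk--Ulam theorem there is $z\in\Sigma$ with $\varphi_t(z)\in X_n^+$. For this point,
\[
\int_0^t\|\nabla I(\varphi_\tau(z))\|^2d\tau=I(z)-I(\varphi_t(z))\le C_0.
\]
So some point of its orbit satisfies $I\le-\eta\rho^2$ and $\|\nabla I\|^2\le C_0/t$. By \eqref{eq:PS} these points remain bounded as $t\to\infty$. A limit point $z_n$ is critical and has $I(z_n)\le-\eta\rho^2$.

It follows that $z_n=RSP_ng_b(z_n)$ and $\ip{\Lambda z_n}{z_n}=R\ip{g_b(z_n)}{z_n}\ge0$. Hence
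\[
R\|z_n\|^2\ge R\Psi_b(z_n)\ge\eta\rho^2,\qquad\text{that is,}\qquad\|z_n\|\ge\frac{\eps\rho}{16s}.
\]

\emph{Step 3: passage to the limit.}
The sequence $g_b(z_n)$ is bounded by \eqref{eq:Psi}, the operator $S$ is compact, and $SP_n\to S$ in norm. A subsequence of $(z_n)$ therefore converges in $X$. Its limit satisfies $z=RSg_b(z)$ and $\|z\|\ge\eps\rho/(16s)$.

Put $y=\bar z$. Then $y=RG_\omega g_b(\bar y)$, so $y\in D(A)$ and $(i\omega-A)y=Rg_b(\bar y)$. Define
\[
u=R\,\frac{g_b(\bar y)}{g_a(y)}\ \text{ where }y\ne0,\qquad u=0\ \text{ elsewhere}.
\]
Since $b\ge a$, we have $|u|\le R$. By construction $i\omega y=Ay+u\,g_a(y)$. As $g_a(e^{i\omega t}y)=e^{i\omega t}g_a(y)$, the function $e^{i\omega t}y$ solves \eqref{eq:sys}. \qed

\subsection{Proof of Lemma~\ref{lem:kato}}\label{app:kato}

Let $\|x\|=1$. Splitting the Laplace integral into intervals of length $2\pi$, we get
\[
\|1_EG_\omega x\|\le\int_0^\infty e^{-\lambda t}\|1_Ee^{itH}x\|\,dt\le\frac{(2\pi\kappa(E))^{1/2}}{1-e^{-2\pi\lambda}}.
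\]
This proves the second inequality.

For the first, note that $2\lambda G_\omega G_\omega^*=G_\omega+G_\omega^*$. Hence $\|1_EG_\omega\|^2\le h(E)/\lambda$. The functions $T(t)x$ and $tT(t)x$, extended by zero to $t<0$, have the Fourier transforms $G_\omega x$ and $G_\omega^2x$. Two applications of Plancherel's theorem give
\[
\int_0^\infty t^2e^{-2\lambda t}\|1_Ee^{itH}x\|^2dt\le\frac{h(E)}\lambda\int_0^\infty\|T(t)x\|^2dt=\frac{h(E)}{2\lambda^2}.
\]
We restrict the integral on the left to $[2\pi,4\pi]$ and replace $x$ by $e^{-2\pi iH}x$. This yields $\kappa(E)\le Ch(E)$. \qed

\begin{thebibliography}{99}

\bibitem{AM} N.~Anantharaman and F.~Maci\`a, Semiclassical measures for the Schr\"odinger equation on the torus, \emph{J. Eur. Math. Soc.} 16 (2014). Numbering as in arXiv:1005.0296.

\bibitem{BM} P.~Bachmann and A.~Mironchenko, Converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems, arXiv:2611.12601, 2026.

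\bibitem{BZ} N.~Burq and C.~Zuily, Concentration of Laplace eigenfunctions and stabilization of weakly damped wave equation, \emph{Comm. Math. Phys.} 345 (2016).

\bibitem{CAI} A.~Chaillet, D.~Angeli and H.~Ito, Combining iISS and ISS with respect to small inputs: the strong iISS property, \emph{IEEE Trans. Automat. Control} 59 (2014).

\bibitem{Cla} D.~C.~Clark, A variant of the Lusternik--Schnirelman theory, \emph{Indiana Univ. Math. J.} 22 (1972).

\bibitem{HJS} R.~Hosfeld, B.~Jacob and F.~L.~Schwenninger, Integral input-to-state stability of unbounded bilinear control systems, \emph{Math. Control Signals Systems} 34 (2022).

\bibitem{JSV} B.~Jacob, F.~L.~Schwenninger and L.~A.~Vorberg, Remarks on input-to-state stability of collocated systems with saturated feedback, \emph{Math. Control Signals Systems} 32 (2020).

\bibitem{JLR} B.~Jayawardhana, H.~Logemann and E.~P.~Ryan, Infinite-dimensional feedback systems: the circle criterion and input-to-state stability, \emph{Commun. Inf. Syst.} 8 (2008).

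\bibitem{Kat} T.~Kato, Wave operators and similarity for some non-selfadjoint operators, \emph{Math. Ann.} 162 (1966).

\bibitem{MI} A.~Mironchenko and H.~Ito, Characterizations of integral input-to-state stability for bilinear systems in infinite dimensions, \emph{Math. Control Relat. Fields} 6 (2016). arXiv:1406.2458.

\bibitem{MP} A.~Mironchenko and C.~Prieur, Input-to-state stability of infinite-dimensional systems: recent results and open questions, \emph{SIAM Rev.} 62 (2020).

\bibitem{MW} A.~Mironchenko and F.~Wirth, Lyapunov characterization of input-to-state stability for semilinear control systems over Banach spaces, \emph{Systems Control Lett.} 119 (2018).

\bibitem{Nik} E.~M.~Nikishin, Resonance theorems and superlinear operators, \emph{Russian Math. Surveys} 25 (1970).

\bibitem{RT} J.~Rauch and M.~Taylor, Exponential decay of solutions to hyperbolic equations in bounded domains, \emph{Indiana Univ. Math. J.} 24 (1974).

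\bibitem{See} R.~T.~Seeley, Integro-differential operators on vector bundles, \emph{Trans. Amer. Math. Soc.} 117 (1965).

\bibitem{Son89} E.~D.~Sontag, Smooth stabilization implies coprime factorization, \emph{IEEE Trans. Automat. Control} 34 (1989).

\bibitem{Son98} E.~D.~Sontag, Comments on integral variants of ISS, \emph{Systems Control Lett.} 34 (1998).

\bibitem{Ste} C.~Stegall, Optimization of functions on certain subsets of Banach spaces, \emph{Math. Ann.} 236 (1978).

\bibitem{Tay} M.~E.~Taylor, \emph{Pseudodifferential Operators}, Princeton University Press, 1981.

\bibitem{Wei} A.~Weinstein, Asymptotics of eigenvalue clusters for the Laplacian plus a potential, \emph{Duke Math. J.} 44 (1977).

\bibitem{YK} S.~Yamamoto and H.~Kimura, On structured singular values of reciprocal matrices, \emph{Systems Control Lett.} 26 (1995).

\end{thebibliography}

\end{document}
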